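# Limits of Conditional Monte Carlo for Quantile Sensitivities of Smooth Simulation Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fu, Hong, and Hu (2009) showed that a quantile sensitivity can be estimated at rate $n^{-1/2}$ once suitable conditioning variables have been found. We study how far this can be made into a general method. Consider models with $d$ independent uniform inputs, $r\ge1$ bounded derivatives, and an output distribution function with $s+1\ge2$ bounded derivatives near the quantile. An estimator may adaptively inspect the model on $n$ surfaces of dimension $k<d$ and bounded curvature, so it can integrate out $k$ inputs exactly in every run. For $d\ge(2s+1)r$ and sufficiently large derivative bounds, we prove that no such estimator has a convergence exponent above

$$\kappa=\frac{s}{2s+1}\cdot\frac{d}{d-\max(r,k)}$$

on all these models. We attain the exponent $\kappa$ if, in addition, $k\ge r$ or $d\ge(2s+1)r(r-1)$. For $s=2$, the rate $n^{-1/2}$ is therefore unattainable when $d>5\max(r,k)$. Up to a logarithm in the rate, this threshold is exact if $k\ge r$ or $r\le2$. We also construct a model with $d-1$ continuous derivatives and uniform output in which no conditioning that confines the input to a null set yields a conditional density. With $d$ derivatives no such model exists.

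*Key words:* quantile sensitivity; conditional Monte Carlo; minimax lower bounds; query complexity; Morse–Sard theorem

## 1. Introduction

The derivative of a quantile, such as a value at risk, depends on the behavior of a model on an event of probability zero. Estimators that average over nearby outcomes therefore converge slowly. The batched estimator of Hong (2009) is limited to the rate $n^{-1/3}$, and the kernel estimator of Liu and Hong (2009) to $n^{-2/5}$. Fu, Hong, and Hu (2009), hereafter FHH, reached $n^{-1/2}$ by integrating out part of the input exactly. Their theorems assume conditioning variables under which the output distribution function is Lipschitz, and they leave the choice of these variables to the user.

In this paper we ask whether smoothness of the model and of its output distribution can replace that assumption. We obtain two answers.

(a) A usable conditioning variable need not exist for a model with $d$ inputs and $d-1$ continuous derivatives, even if its output is exactly uniform.

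(b) Suppose exact integration over $k$ inputs is available at unit cost, the model has $r$ derivatives, and the output density has two. If $d>5\max(r,k)$, every estimator fails to converge at rate $n^{-1/2}$ on some fixed model. For each $r$ and $k$ we find the optimal exponent in all sufficiently large dimensions. It depends on $r$ and $k$ only through their maximum, so the gains from smoothness and from conditioning do not add.

Work after FHH has obtained fast rates under other structural assumptions, through measure-valued differentiation (Heidergott and Volk-Makarewicz 2016), generalized likelihood ratios (Peng et al. 2018, 2021), and conditioning combined with quasi-Monte Carlo (L'Ecuyer et al. 2022). For output densities, Ditkowski et al. (2020) analyze spline surrogates when the gradient stays away from zero. Ben Abdellah et al. (2021) improve kernel estimators by stratification and quasi-Monte Carlo, with gains that fade as $d$ grows.

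The negative results on conditioning that we know concern particular choices. Hiding one fixed input fails for a maximum (L'Ecuyer et al. 2022), and it creates singularities when the model is not monotone in that input (Gilbert et al. 2021). Statistical lower bounds such as those of Stone (1980) assume passive observations, and conditional Monte Carlo is not subject to them. Bernard et al. (2021) and Gu and Rey (2024) allow chosen inputs, but they treat probabilities and quantiles of Lipschitz functions. We know of no published lower bound for quantile sensitivities that allows both adaptively chosen inputs and exact conditioning.

Section 2 treats the existence of conditioning variables, §3 states the lower and upper bounds, and §4 derives the threshold for the rate $n^{-1/2}$. The longer proofs are in the appendix, where borrowed techniques are credited as they are used.

## 2. Existence of Conditioning Variables

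Let $U$ be uniform on $Q=[-1/2,1/2]^d$, $d\ge2$, and consider the loss $L(U)+\theta D(U)$. Let $F(t;\theta)$ be its distribution function and $q_\alpha(\theta)$ its $\alpha$-quantile, for a fixed $0<\alpha<1$. Write $q=q_\alpha(0)$, $f=\partial_tF(\cdot\,;0)$, and $g=-\partial_\theta F(\cdot\,;0)$. If $F$ is continuously differentiable near $(q,0)$ and $f(q)>0$, the sensitivity at $\theta=0$ is

$$q'_\alpha=g(q)/f(q).\tag{1}$$

FHH estimate the denominator by averaging $\partial_tG(t,X)$, where $G(t,X)=\Pr\{L(U)\le t\mid X\}$ is assumed Lipschitz in $t$. A constant $X$ meets this assumption whenever $f$ is bounded, but computing $G$ is then the original problem.

We therefore call $X$ *reducing* if, with probability 1 (w.p.1), the conditional law of $U$ given $X$ is concentrated on a Lebesgue-null subset of $Q$. The variable $X$ may involve auxiliary randomness. Revealing a single input is reducing. So is revealing any Borel function of $U$ that has a continuous distribution.

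**Theorem 1.**

(a) *For every $0<\epsilon<1$ there is $L\in C^{d-1}(Q)$ such that $L(U)$ is uniform on $[-1/2,1/2]$ and every reducing $X$ satisfies*

$$\mathrm E\int\partial_tG(t,X)\,dt\le\epsilon.$$

*In particular, no reducing $X$ makes $G(\cdot,X)$ Lipschitz, or even absolutely continuous, w.p.1.*

(b) *If $L\in C^d(Q)$ and $L(U)$ has a density, then for almost every unit vector $e$, taking $X$ to be the projection of $U$ on $e^\perp$ makes $G(\cdot,X)$ absolutely continuous w.p.1.*

*Proof.* (a) Proposition 1 in the appendix gives $L\in C^{d-1}(Q)$ with uniform law and a compact set $\mathcal C$ of volume at least $1-\epsilon$, such that $L$ maps null subsets of $\mathcal C$ to null sets. Suppose the conditional law of $U$ is concentrated on a null set $A$. Then the conditional law of $L(U)$ gives mass at least $\Pr\{U\in\mathcal C\mid X\}$ to the null set $L(A\cap\mathcal C)$. Its absolutely continuous part has mass $\int\partial_tG(t,X)\,dt$, which is thus at most $\Pr\{U\notin\mathcal C\mid X\}$. Take expectations.

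(b) The critical values of a real $C^d$ function of $d$ variables form a null set (Morse 1939). Because $L(U)$ has a density, $\nabla L\ne0$ almost everywhere. By Fubini's theorem, for almost every $e$ we have $\partial_eL\ne0$ almost everywhere on almost every chord of $Q$ parallel to $e$. Up to a null set, such a chord is a countable union of intervals on which $L$ is a diffeomorphism. Hence $L$ has a density on the chord. □

**Remark 1.** In part (a) the true density is 1. For each reducing $X$, the identity $f(q)=\mathrm E[\partial_tG(q,X)]$, on which the FHH estimator rests, therefore fails for all levels $\alpha$ outside a set of measure at most $\epsilon$.

**Remark 2.** Part (b) is the standard stratification argument (Davydov et al. 1998). It gives no moment bounds, and we include it to show that the smoothness in (a) is maximal. The example in (a) descends from Whitney (1935). Its closest relative is a planar function of Alberti et al. (2013), which carries Lebesgue measure on its critical set to a measure that is not singular. Here the entire output law is prescribed, in every dimension.

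## 3. Optimal Rate of Convergence

Theorem 1 leaves room for estimators that combine conditioning with smoothing, or that use pilot runs to decide how to condition. We now bound all of them together.

Fix integers $r,s\ge1$ and a constant $B\ge1$. Let $\mathcal M$ be the class of models $(L,D)$ satisfying the following conditions.

1. $L$ and $D$ have $C^r(Q)$ norms at most $B$.
2. On the square $|t-q|\le1/B$, $|\theta|\le1/B$, the function $F$ has $C^{s+1}$ norm at most $B$, and $\partial_tF\ge1/B$.

For an integer $0\le k<d$, a *$k$-slice* is a subset of $Q$ whose intersection with any ball of any radius $\rho$ lies within distance $B\rho^2$ of an affine $k$-plane. Points and sections of $Q$ by $k$-planes are slices, and the definition also admits curved surfaces.

An *estimator with budget $n$* is a measurable randomized procedure that selects at most $n$ $k$-slices, one after another. After each selection it learns $L$, $D$, and all their existing derivatives at every point of the slice. Computation is free.

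With $k=0$ this covers finite differences, pathwise and likelihood ratio methods, adaptive importance sampling, quasi-Monte Carlo, and surrogate models. With $k\ge1$ it also covers exact integration over any $k$ inputs or directions, which may change from run to run. Let

$$\kappa=\frac{s}{2s+1}\cdot\frac{d}{d-\max(r,k)}.\tag{2}$$

The following lower bound is our main result. It is proved in Appendix A.2.

**Theorem 2.** *Let $d\ge(2s+1)r$, $0\le k<d$, and $B\ge B_0(d,r,s,\alpha)$. For each $n$, let $\hat q'_n$ be any estimator with budget $n$.*

(a) *For every $\epsilon>0$ and all sufficiently large $n$,*

$$\sup_{\mathcal M}\Pr\{|\hat q'_n-q'_\alpha|\ge n^{-\kappa-\epsilon}\}\ge1/3.$$

(b) *There is a single model in $\mathcal M$, depending on the sequence of estimators, such that for every $\epsilon>0$,*

$$\limsup_{n\to\infty}\Pr\{|\hat q'_n-q'_\alpha|\ge n^{-\kappa-\epsilon}\}\ge1/3.$$

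**Remark 3.** FHH state their rate as an $O_p$ bound for a fixed model, and a minimax bound alone would not exclude such a statement. Part (b) does: on the model it provides, the error is not $O_p(n^{-\kappa'})$ for any $\kappa'>\kappa$.

The next theorem, proved in Appendix A.3, gives matching estimators.

**Theorem 3.** *There are estimators with budget $n$ that satisfy the following bounds uniformly over $\mathcal M$.*

(a) *If $r\le k<d$, then $\hat q'_n-q'_\alpha=O_p(n^{-\kappa})$, using only plane sections.*

(b) *If $k<r$ and $d\ge(2s+1)\,r\max(1,r-1)$, then $\hat q'_n-q'_\alpha=O_p\big((n/\log^2n)^{-\kappa}\big)$, using only values of $L$ and $D$ at points.*

**Remark 4.** The following heuristic explains the maximum in (2). A $C^r$ model can hide a feature of height $w^r$ in a ball of radius $w$. A bounded output density allows about $w^{r-d}$ disjoint such balls on which $L$ is within $w^r$ of $q$. They can be scattered so that each slice meets only about $w^{-(k-r)^+}$ of them. Inspecting them all then takes $w^{\max(r,k)-d}$ slices. With fewer, the sampling error at bandwidth $h$ is $(w^d/h)^{1/2}$, and balancing this against the bias $h^s$ gives (2). The main work in the proof is to hide the features while keeping the output density smooth.

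## 4. How Many Inputs Must Be Integrated Out

**Corollary 1.** *Let $0\le k<d$ and let $B$ be sufficiently large.*

(a) *If $d>(2s+1)\max(r,k)$, no sequence of estimators has error $O_p(n^{-1/2}\log^cn)$ on every model in $\mathcal M$, for any $c$.*

(b) *If $d\le(2s+1)\max(r,k)$, and either $k\ge r$ or $r\le2$, the error $O_p(n^{-1/2}\log n)$ is attainable uniformly over $\mathcal M$. The logarithm is unnecessary if $k\ge r$.*

*Proof.* In case (a), $\kappa<1/2$ and Theorem 2(b) applies. In case (b) with $k\ge r$, we have $\kappa\ge1/2$ and Theorem 3(a) applies. If $k<r\le2$, add unused inputs until $d=(2s+1)r$ and apply Theorem 3(b). □

Take $s=2$, the smoothness behind the usual kernel rate. For models with one bounded derivative and $d>5$, the rate $n^{-1/2}$ can be guaranteed exactly when each run may integrate over at least $d/5$ dimensions. Table 1 gives a case in which every entry is covered by both theorems.

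**Table 1. Optimal exponent $\kappa$ for $d=30$ and $s=2$**

| | $k=0$ | $k=1$ | $k=2$ | $k=3$ | $k=6$ | $k=10$ |
|---|---|---|---|---|---|---|
| $r=1$ | 0.414 | 0.414 | 0.429 | 0.444 | 0.500 | 0.600 |
| $r=2$ | 0.429 | 0.429 | 0.429 | 0.444 | 0.500 | 0.600 |
| $r=3$ | 0.444 | 0.444 | 0.444 | 0.444 | 0.500 | 0.600 |

In each row, exact integration over $k\le r$ inputs gives no better exponent than well-chosen ordinary runs. For fixed $r$ and $k$, the exponent decreases to $2/5$ as $d\to\infty$. The exponent of Liu and Hong (2009) is thus the best that can be guaranteed in all dimensions.

## 5. Concluding Remarks

The structural assumption of FHH cannot be replaced by a fixed amount of smoothness. In high dimension, no procedure that integrates out a bounded number of inputs per run recovers their rate on all of $\mathcal M$. Our hard models have very small gradients near the quantile, and we do not claim that they are typical of applications. They show that a general $n^{-1/2}$ theorem needs a further hypothesis, such as a quantitative monotonicity or nondegeneracy condition.

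Two ranges remain open. For $d<(2s+1)r$ we have not determined the optimal exponent. For $r\ge3$, $k<r$, and $(2s+1)r\le d<(2s+1)r(r-1)$, we have proved only the lower bound.

## Appendix

Throughout, $|A|$ denotes Lebesgue measure and $\mathbb B(c,\rho)$ a closed ball. The constants $C$ and $c$ may change from line to line. They depend only on $d,r,s,k,\alpha$, and in A.3 also on $B$. Other notation is local to each subsection.

### A.1. Construction for Theorem 1

We use a volume-preserving quarter turn of a cube. Such maps are a tool of the Anosov–Katok method in ergodic theory (see Fayad and Saprykina 2005). We need polynomial bounds on their derivatives.

**Lemma 1.** *For $0<\delta\le1/2$ and $i\ne j$, there is a smooth $H:Q\to[-1/2,1/2]$ such that $H(U)$ is uniform, $H(u)=u_i$ near $\partial Q$, $H(u)=u_j$ on $(1-\delta)Q$, and $\|H\|_{C^d}\le C\delta^{-C}$.*

*Proof.* Rescale $Q$ to $[-1,1]^d$ and take $(i,j)=(2,1)$. Choose an even $\nu\in[4/\delta,6/\delta]$ and let $N(z)=(z_1^\nu+z_2^\nu)^{1/\nu}$. Then $N\ge\max(|z_1|,|z_2|)$, and $N\le1-\delta/2$ on the inner cube.

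The function $R(\varphi)=1/N(\cos\varphi,\sin\varphi)$ has period $\pi/2$ and values in $[1,\sqrt2]$. On the unit circle, a derivative of order $l$ of $z_1^\nu+z_2^\nu$ is at most $(C\nu)^l(z_1^\nu+z_2^\nu)$ in absolute value. Hence each derivative of $R$ is bounded by a power of $\nu$.

Let $b$ be smooth and nondecreasing, with $b=0$ on $[0,1/8]$ and $b=1$ on $[1/4,\infty)$. With $\varphi$ the polar angle of $(z_1,z_2)$, define coordinates $v$ and $A$ by

$$z_1^2+z_2^2=P(v,\varphi):=v\,[1+b(v)(R(\varphi)^2-1)],\qquad A(v,\varphi)=\int_0^\varphi\partial_vP(v,\varphi')\,d\varphi'.$$

We have $\partial_\varphi A=\partial_vP\ge1$ and $N^2\le v\le\max(N^2,1/4)$. The area element is $\frac12\,dv\,dA$.

Let $\zeta$ be a smooth even cutoff with values in $[0,1]$, equal to 1 on $[0,1-\delta/2]$ and to 0 beyond $1-\delta/4$, whose $l$th derivative is $O(\delta^{-l})$. Put $\tau=\zeta(\sqrt v)\prod_{l\ge3}\zeta(z_l)$. Let $T$ fix $v,z_3,\dots,z_d$ and add $\tau A(v,\pi/2)$ to $A$, modulo $A(v,2\pi)$.

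The map $T$ is a volume-preserving bijection of the cube. It is the identity near the boundary, and it sends $(z_1,z_2)$ to $(-z_2,z_1)$ on the inner cube. For $v<1/8$ it is rotation by the angle $\tau\pi/2$, with $\tau$ depending only on $z_3,\dots,z_d$. So it is smooth there, with derivatives bounded by powers of $1/\delta$. Elsewhere the same bounds follow by implicit differentiation, because $\partial_vP=\partial_\varphi A\ge1$. Take $H$ to be the second coordinate of $T$. □

**Proposition 1.** *For $0<\epsilon<1$ there are $L\in C^{d-1}(Q)$ and a compact $\mathcal C\subset Q$ such that $L(U)$ is uniform on $[-1/2,1/2]$, $|\mathcal C|\ge1-\epsilon$, and $L$ maps null subsets of $\mathcal C$ to null sets.*

*Proof.* Let $\delta_j=\epsilon/(2d(j+1)^2)$ and $i_j=1+(j\bmod d)$. At stage $j$ we have a smooth $L_j$ with uniform law and $2^j$ disjoint congruent closed boxes. On each box, $L_j$ is an increasing affine function of coordinate $i_j$, with range of length $\ell_j\le2^{-j}$. Begin with $L_0=u_1$ and the box $Q$.

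Halve each box across direction $i_j$, and identify each half with $Q$ by coordinatewise affine coordinates $z$. On a half, $L_j=a+(\ell_j/2)z_{i_j}$ for some constant $a$. Replace this by

$$L_{j+1}=a+(\ell_j/2)H(z),$$

where $H$ comes from Lemma 1 with $\delta_j$ and the indices $(i_j,i_{j+1})$. Leave $L_j$ unchanged elsewhere. The function $L_{j+1}$ is smooth, and on each half it has the same law and range as $L_j$. The new boxes are the sets $\{z\in(1-\delta_j)Q\}$.

The boxes of stage $j$ have sides of order $2^{-j/d}$, so

$$\|L_{j+1}-L_j\|_{C^{d-1}}\le C\,2^{-j}\,2^{j(d-1)/d}\,\delta_j^{-C}.$$

These bounds are summable. Thus $L_j$ converges in $C^{d-1}$ to a function $L$ with uniform law.

Let $\mathcal C$ be the set of points that lie in a box at every stage. Then $|\mathcal C|=\prod_j(1-\delta_j)^d\ge1-\epsilon$. The part of $\mathcal C$ in a box of stage $j$ has measure $2^{-j}|\mathcal C|$, and $L$ maps it into an interval of length $2^{-j}$. Every relatively open subset $A$ of $\mathcal C$ is a countable disjoint union of such parts, so $|L(A)|\le|A|/|\mathcal C|$. Outer regularity gives the claim about null sets. □

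### A.2. Proof of Theorem 2

Hiding many small perturbations is the classical method of Bakhvalov (see Novak 1988). Here the perturbations must also avoid slices and preserve the smoothness of the output density. Lemmas 3 and 4 meet these two requirements. Note that $d\ge3r\ge r+2$.

**Patterns and cells.** If $\Lambda:\mathbb R^d\to\mathbb R$ equals $u_1$ outside a compact set, we say that it has *excess density* $p$ when

$$\int[\psi(\Lambda(u))-\psi(u_1)]\,du=\int\psi(t)p(t)\,dt$$

for all continuous $\psi$, and hence for all bounded Borel $\psi$. For $p$ continuous, and of class $C^r$ away from 0, we use the dilation-invariant norm

$$\|p\|_*=\max_{0\le j\le r}\ \sup_{t\ne0}|t|^j|p^{(j)}(t)|.$$

A *pattern* $\Psi$ is the first coordinate of a smooth diffeomorphism $\Phi$ of $\mathbb R^d$ that is the identity outside a compact subset of the open unit ball. Its excess density,

$$p_\Psi(t)=\int_{\mathbb R^{d-1}}\big(|\det\nabla\Phi^{-1}(t,y)|-1\big)\,dy,$$

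is smooth and supported in $(-1,1)$.

A *cell* of $\Lambda$ is a ball $\mathbb B(c,\rho)$, $\rho\le1$, on which $\Lambda(u)=a(u_1-c_1)/\rho$ for some *amplitude* $a>0$. Its *roughness* is $a\rho^{-r}$ and its *weight* is $\rho^d/a$. To *insert* $\Psi$ is to replace $\Lambda$ on the cell by $a\Psi((u-c)/\rho)$. The resulting changes $\Delta\Lambda$ and $\Delta p$ satisfy

$$\|\Delta\Lambda\|_{C^r}\le a\rho^{-r}\|\Psi-z_1\|_{C^r},\qquad \Delta p(t)=\frac{\rho^d}{a}\,p_\Psi(t/a),\qquad \|\Delta p\|_*=\frac{\rho^d}{a}\|p_\Psi\|_*.\tag{3}$$

For insertions in disjoint cells, the $C^r$ bounds combine by taking the maximum, and the changes in density add.

The first pattern flattens a cell. Fix a smooth, radially nonincreasing $\chi$, equal to 1 for $|z|\le1/2$ and to 0 for $|z|\ge3/4$.

**Lemma 2.** *For $0<\eta\le1/2$, the function $\phi_\eta(z)=z_1\eta^{\chi(z)}$ is a pattern. With $\ell=\log(1/\eta)$ and $p_\eta$ its excess density,*

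$$\|\phi_\eta-z_1\|_{C^r}\le C\ell^C,\qquad \|p_\eta\|_*\le C\ell^C/\eta,\qquad p_\eta(0)>0,\qquad \int_{-\infty}^0p_\eta=0.$$

*Proof.* Write $\phi=\phi_\eta$ and $A=\eta^{\chi(z)}$. Since $z_1\partial_1\chi\le0$, we have $\partial_1\phi\ge A>0$, so $(\phi,z_2,\dots,z_d)$ is a diffeomorphism. On the unit ball, derivatives of $\phi$ of order $j$ are bounded by $C\ell^jA$. This gives the first estimate.

Next, $p_\eta(t)=\int(1/\partial_1\phi-1)\,dz_2\cdots dz_d$, with the integrand evaluated where $\phi=t$. Differentiation in $t$ acts on the integrand as $(\partial_1\phi)^{-1}\partial_1$, so its $j$th derivative is bounded by $C\ell^{2j}A^{-j-1}$. On the unit ball, $|t|\le A$ and $A\ge\eta$, which gives the second estimate.

At $t=0$ the integrand is $1/A-1$, which is nonnegative and not identically zero. The last identity holds because $\phi$ has the sign of $z_1$. □

The second pattern creates many scattered cells.

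**Lemma 3.** *For every sufficiently small $\lambda>0$, some pattern $\Psi_\lambda$ has $J$ disjoint cells of radius $\lambda$ and amplitude $\lambda^r/2$ inside the unit ball, where $c\lambda^{r-d}\le J\le\lambda^{r-d}/4$. Every $k$-plane passes within $2\lambda$ of at most*

$$H=C\lambda^{-(k-r)^+}\log(1/\lambda)$$

*of their centers.*

*Proof.* Retain each point of $3\lambda\mathbb Z^d\cap\mathbb B(0,1/2)$ independently with probability $\lambda^r$. With probability tending to 1 as $\lambda\to0$, at least $c\lambda^{r-d}$ points are retained.

There is a family of at most $\lambda^{-C}$ $k$-planes such that the part of any $k$-plane in the unit ball lies within $\lambda$ of a member. The number of retained points within $3\lambda$ of a given member is binomial with mean at most $C\lambda^{r-k}$. A binomial variable exceeds $x$ with probability at most $2^{-x}$ when $x$ is at least six times its mean. By a union bound, the incidence bound also holds with probability tending to 1. Fix a successful outcome, and discard surplus points to obtain centers $c_1,\dots,c_J$.

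Choose distinct $y_j\in\mathbb R^{d-1}$ with $|y_j|<1/2$. For small $\delta>0$, the maps

$$c_j+\lambda z\longmapsto\big(\lambda^rz_1/2,\ y_j+\delta(z_2,\dots,z_d)\big),\qquad|z|\le1,$$

have disjoint images in the open unit ball.

We now use the disc theorem: for $d\ge2$, two orientation-preserving smooth embeddings of a finite disjoint union of closed $d$-balls into an open $d$-ball differ by a compactly supported diffeomorphism of that ball (Hirsch 1976, §8.3, applied to one ball at a time). The maps above therefore extend to such a diffeomorphism. Let $\Psi_\lambda$ be its first coordinate. □

Insertions make the output density rough. The next lemma cancels any known roughness by a change in another part of the input space. Let $\omega$ be the volume of the unit ball, and let $\gamma=\min(\alpha,1-\alpha)/100$.

**Lemma 4.** *There is $c_0>0$, and for each $M$ there is $B_0$, with the following property. Suppose that $\Lambda=u_1$ outside the unit ball, $\|\Lambda-u_1\|_{C^r}\le M$, and $\Lambda$ has excess density $p+\tilde p$, where*

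$$\|p\|_*\le c_0,\qquad\|\tilde p\|_{C^s}\le1,\qquad\int_{-\infty}^0\tilde p=0.$$

*Then for $B\ge B_0$ there is a model in $\mathcal M$ with*

$$q'_\alpha=\big[1+\gamma^{d-1}(\omega+\tilde p(0))\big]^{-1}\tag{4}$$

*and $L(u)=\gamma\Lambda((u-be_1)/\gamma)$ on $\mathbb B(be_1,\gamma)$. The function $D$ is fixed. The number $b$ and the values of $L$ outside this ball depend only on $p$.*

*Proof.* Let $t_0=2^{-d}$. Fix a function $W$ on $\mathbb B(4e_1,1)$, smooth away from the center, that equals $|u-4e_1|^d$ on $\mathbb B(4e_1,1/2)$, exceeds $t_0$ elsewhere, and equals $u_1$ near the boundary. Let $\zeta$ be smooth, equal to 1 on $[0,t_0/4]$ and to 0 beyond $t_0/2$. For $t\ge0$ put

$$V(t)=t-\frac{\zeta(t)}{\omega}\int_0^tp.$$

For $c_0$ small, $1/2\le V'\le3/2$ and $|V^{(j)}(t)|\le Ct^{1-j}$ for $1\le j\le r$. The inverse function then satisfies $|(V^{-1})^{(j)}(t)|\le Ct^{1-j}$ as well.

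Replace $\Lambda$ on $\mathbb B(4e_1,1)$ by $V^{-1}\circ W$. By the chain rule, its derivatives of order $j\le r$ are $O(|u-4e_1|^{d-j})$ near the center. Since $r<d$, the new function is $C^r$ with bounded norm. For $0<t<t_0/4$, the part of this ball on which it is at most $t$ has volume $\omega V(t)$. The replacement therefore adds $\omega-p(t)$ to the excess density on $(0,t_0/4)$.

Make the mirror-image replacement on $\mathbb B(-4e_1,1)$, with negative values and with $p(-t)$ in place of $p(t)$. The resulting function $\tilde\Lambda$ has excess density $\omega+\tilde p$ on $|t|<t_0/4$, and it has the sign of $\Lambda$ almost everywhere.

Set $L(u)=\gamma\tilde\Lambda((u-be_1)/\gamma)$, where

$$b=\alpha-\tfrac12-\gamma^d\int_{-\infty}^0p.$$

The integral is a difference of volumes inside the unit ball, so its absolute value is at most $\omega<6$. Hence $\mathbb B(be_1,5\gamma)$ lies in $Q\cap\{|u_2|<1/4\}$. Outside this ball $L=u_1-b$, and $\Pr\{L(U)\le0\}=\alpha$.

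Let $D$ be a fixed smooth function of $u_2$ that has mean 1 and vanishes for $|u_2|\le1/4$. On a fixed neighborhood of $(0,0)$ we then have

$$F(t;\theta)=F(t;0)-\theta,\qquad f(t)=1+\gamma^{d-1}\big(\omega+\tilde p(t/\gamma)\big).$$

Thus $q=0$, the model belongs to $\mathcal M$ for $B\ge B_0$, and (1) gives (4). □

We now prove the theorem in four steps.

**Step 1: Seeds.** Begin with $\Lambda=u_1$ and the cell $\mathbb B(0,\rho_0)$. Inserting $\phi_\eta$ with $\eta=8^{-r}$ in a cell $\mathbb B(c,\rho)$ of amplitude $a$ creates two disjoint cells $\mathbb B(c\pm\rho e_2/4,\rho/8)$ of amplitude $8^{-r-1}a$. Set one aside as a *seed*, and repeat indefinitely in the other.

The cells of generation $j$ have roughness $\rho_0^{1-r}8^{-j}$ and weight $\rho_0^{d-1}8^{-(d-r-1)j}$, and both sequences are summable. By (3), we can fix $\rho_0$ so that the limit function has $\|p\|_*\le c_0/2$ and $\|\Lambda-u_1\|_{C^r}\le M_0$ for a constant $M_0$. The seeds are disjoint, and their radii, roughnesses, and weights tend to zero. Take $B_0$ from Lemma 4 with $M=M_0+1$.

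**Step 2: A block that hides one bit.** Fix a small $\lambda$. Choose a seed of radius at most $\lambda/B$ whose roughness and weight are at most $\tau$, where $\tau$ is chosen below. Insert $\Psi_\lambda$ in the seed, then in each of the $J$ new cells, and so on for $i$ rounds. Since $2J\lambda^{d-r}\le1/2$, after $j$ rounds both the roughness and the total weight of the new cells are at most $\tau2^{-j}$.

Call the final $N=J^i$ cells *leaves*, and let $w$ and $a$ be their radius and amplitude. Put $\beta=d/(2s+1)\ge r$ and

$$\eta=\tfrac12\lambda^{i(\beta-r)},\qquad h=\frac{\eta a}2,\qquad m=\Big\lfloor\frac{\eta N}2\Big\rfloor,\qquad \Delta=\big\lfloor\min(\sqrt m,\ 2^{-i}h^{s+1}w^{-d})\big\rfloor.$$

Choose $2m$ *active* leaves uniformly at random and insert $\phi_\eta$ in them. Each then contains a cell of radius $w/2$ and amplitude $h$. Let $\xi\in\{0,1\}$ be a fair bit. *Mark* $m+\xi\Delta$ active leaves uniformly at random, and insert $\phi_{1/2}$ in their inner cells.

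By (3), the block adds to the excess density a nonrandom function, which we assign to $p$, and the function

$$\tilde p(t)=\xi\Delta\,(w/2)^dh^{-1}p_{1/2}(t/h).$$

We have $\|\tilde p\|_{C^s}\le C2^{-i}$ and $\int_{-\infty}^0\tilde p=0$.

We next bound the changes in $\Lambda$, in the $C^r$ norm, and in $p$, in the norm $\|\cdot\|_*$.

- The rounds of $\Psi_\lambda$ contribute at most $C_\lambda\tau$ to each.
- The insertions of $\phi_\eta$ contribute at most $C\tau2^{-i}\log^C(1/\eta)$. The factor $1/\eta$ in Lemma 2 is offset by $2m\le\eta N$.
- The inner cells have roughness and total weight at most $C\tau2^{-i}$, so the marks contribute at most $C\tau2^{-i}$.

Since $\log(1/\eta)\le Ci\log(1/\lambda)$, both totals are at most $C_\lambda\tau$, uniformly in $i$. For $\tau$ small and $i$ large, Lemma 4 therefore turns every outcome into a model in $\mathcal M$. These models agree outside the leaves. By (4), their sensitivity depends only on $\xi$, and its two values differ by at least $2\Gamma$, where $\Gamma=c\Delta w^d/h$.

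**Step 3: The bit cannot be recovered.** The slice condition remains valid in the coordinates of $\Lambda$, because $\gamma\le1$. Inside a cell of radius $\rho\le\lambda/B$, a slice lies within $\lambda\rho$ of a $k$-plane. By Lemma 3, it meets at most $H$ of the $J$ subcells. Hence it meets at most $H^i$ leaves, and an estimator with budget at most

$$n_i=\lfloor N/(2000H^i)\rfloor$$

touches at most $N/2000$ leaves.

Tell the estimator whether each leaf it touches is inactive, active but unmarked, or marked. These labels determine all the answers to its queries. Fix its internal randomness, and let it open further leaves until it has seen $\lfloor N/2000\rfloor$. By exchangeability, the labels in the order opened form a sample without replacement.

The sequence of active and inactive outcomes has the same law for both values of $\xi$. The number of active outcomes has mean at most $m/1000$, so it exceeds $m/100$ with probability at most $0.1$.

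Condition on a sequence with at most $m/100$ active outcomes, and let $m\ge100$. Given the earlier marks, the probabilities under $\xi=0$ and $\xi=1$ that the next active leaf is marked lie in $[0.4,0.6]$ and differ by at most $\Delta/m$. Each active outcome thus contributes at most $5\Delta^2/m^2\le5/m$ to the Kullback–Leibler divergence, for a total of at most $1/20$.

By Pinsker's inequality, the two laws of the data are within total variation distance $0.1+\sqrt{1/40}<1/3$. Every guess of $\xi$ therefore errs with probability at least $1/3$. Averaging over the random model, we get

$$\Pr\{|\hat q'_n-q'_\alpha|\ge\Gamma\}\ge1/3\qquad\text{for }n\le n_i.\tag{5}$$

**Step 4: Exponents.** Let $\sigma=\lambda^i$. Write $x\approx\sigma^y$ if $\limsup_{i\to\infty}|\log x/\log\sigma-y|$ tends to zero as $\lambda\to0$. The choice of seed does not affect this relation. From the definitions and $d=(2s+1)\beta$,

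$$w\approx\sigma,\qquad N\approx\sigma^{r-d},\qquad h\approx\sigma^\beta,\qquad m\approx\sigma^{-2s\beta},\qquad\Delta\approx\sigma^{-s\beta}.$$

Therefore $\Gamma\approx\sigma^{s\beta}$ and $n_i\approx\sigma^{\max(r,k)-d}$. Since $\kappa=s\beta/(d-\max(r,k))$, for any $\epsilon>0$ we can fix $\lambda$ so that $m$ and $n_i$ tend to infinity with $i$, and

$$\Gamma\ge n_i^{-\kappa-\epsilon/2}\qquad\text{for all large }i.\tag{6}$$

For part (a), take the least $i$ with $n_i\ge n$. The ratio $n_i/n_{i-1}$ tends to $J/H$, so $n_i\le C_\lambda n$ for large $n$. Now (5) and (6) give the claim.

For part (b), we combine infinitely many scales, as in the individual lower bounds of Györfi et al. (2002, Chap. 3). For $\nu=1,2,\dots$, build independent blocks in distinct seeds, with $\epsilon=1/\nu$. Choose $\tau$ and $i$ so that block $\nu$ contributes at most $2^{-\nu}$ to $\|\Lambda-u_1\|_{C^r}$ and to $\|\tilde p\|_{C^s}$, and at most $2^{-\nu-1}c_0$ to $\|p\|_*$. Also require that (6) hold and that the corresponding budgets $n^{(\nu)}$ increase to infinity.

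Lemma 4 applies to every outcome. Step 3 applies to block $\nu$ after conditioning on all the other blocks. Hence

$$P_\nu=\Pr\big\{|\hat q'_{n^{(\nu)}}-q'_\alpha|\ge(n^{(\nu)})^{-\kappa-1/\nu}\ \big|\ \text{model}\big\}$$

has mean at least $1/3$. Fatou's lemma applied to $1-P_\nu$ gives $\mathrm E[\limsup_\nu P_\nu]\ge1/3$. Some model therefore has $\limsup_\nu P_\nu\ge1/3$, which proves part (b). □

### A.3. Proof of Theorem 3

Let $w$ be a small power of $1/2$, and put $h=w^{d/(2s+1)}$, so that $w^d/h=h^{2s}$. Let $K$ be continuous and supported in $[-1,1]$, with $\int K=1$ and $\int t^jK(t)\,dt=0$ for $1\le j<s$. Suppose a pilot stage gives $\hat q=q+O_p(h^s)$. Following the kernel approach of Liu and Hong (2009), define on $Q$

$$\psi_0=h^{-1}K\big((L-\hat q)/h\big),\qquad\psi_1=D\psi_0.$$

Condition on $\hat q$ and assume $|\hat q-q|\le1/(2B)$, an event whose probability tends to 1 uniformly. Off this event, the procedure is simply stopped when its budget is spent.

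For continuous $\psi$ supported within $1/B$ of $q$, we have $\mathrm E[D\psi(L)]=\int\psi g$. To see this, let $\bar\psi$ be an antiderivative and differentiate $\mathrm E[\bar\psi(L+\theta D)]=\bar\psi(\infty)-\int\psi(t)F(t;\theta)\,dt$ at $\theta=0$. Taylor's theorem now gives

$$\int\psi_0=f(\hat q)+O(h^s),\qquad\int\psi_1=g(\hat q)+O(h^s),\qquad\int\psi_l^2\le C/h.$$

Suppose we can estimate $\int\psi_l$, $l=0,1$, without bias and with

$$\text{variance}\le Cw^d\int\psi_l^2.\tag{7}$$

Both standard deviations are then $O(h^s)$. Because $f$ and $g$ are Lipschitz and $f(q)\ge1/B$, the ratio of the estimates is $q'_\alpha+O_p(h^s)$. It remains to construct the pilot and to achieve (7).

**Part (a).** We integrate over a random lattice of parallel planes. The Fourier analysis of randomly shifted lattices goes back to Kendall (1948), and Krieg and Novak (2017) use random dilation in a similar way.

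**Lemma 5.** *Let $O$ be a uniformly random orthogonal matrix and let $\sigma$ be independent and uniform on $[w,2w]$. Given these, let $Y$ be uniform on $[0,\sigma)^{d-k}$. For bounded Borel $\psi$ vanishing outside $Q$,*

$$I(\psi)=\sigma^{d-k}\sum_{z\in\mathbb Z^{d-k}}\int_{\mathbb R^k}\psi\big(O(x,Y+\sigma z)\big)\,dx$$

*has mean $\int\psi$ and variance at most $Cw^d\int\psi^2$. It uses at most $Cw^{k-d}$ sections of $Q$.*

*Proof.* Only $Cw^{k-d}$ of the planes meet $Q$. Given $(O,\sigma)$, the quantity $I(\psi)$ is a bounded periodic function of $Y$. Its Fourier coefficients are $\hat\psi(O(0,z)/\sigma)$, where $\hat\psi$ is the Fourier transform of $\psi$. The term $z=0$ gives the mean, and Parseval's identity gives

$$\operatorname{Var}I(\psi)=\sum_{z\ne0}\mathrm E\,|\hat\psi(O(0,z)/\sigma)|^2.$$

The vector $O(0,z)/\sigma$ is rotation invariant. It has density at most $C(w/|z|)^d$, supported on the shell $|z|/(2w)\le|y|\le|z|/w$. A fixed $y$ lies in such a shell only if $R=w|y|\ge1/2$, and then only for the at most $CR^{d-k}$ points $z$ with $R\le|z|\le2R$. The sum of the densities at $y$ is thus at most $CR^{d-k}(w/R)^d\le Cw^d$. Plancherel's theorem completes the proof. □

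Lemma 5 gives (7). For the pilot, use an independent lattice and set $\hat F(t)=I(1_Q1\{L\le t\})$, which is nondecreasing in $t$. Let $\hat q=\inf\{t:\hat F(t)\ge\alpha\}$, or 0 if this set is empty. Chebyshev's inequality at $t=q\pm xw^{d/2}$ shows that $\hat q-q=O_p(w^{d/2})$, and $w^{d/2}\le h^s$. Taking $w^{k-d}$ of order $n$ gives $h^s=O(n^{-\kappa})$, which proves part (a).

**Part (b).** Let $n_0=w^{r-d}$. The assumption $d\ge(2s+1)r$ implies $h\le w^r$ and $n_0^{-1/2}\le h^s$. The sample quantile of $n_0$ independent runs is therefore an adequate pilot. We use dyadic refinement, as do Bernard et al. (2021), but we refine only where $L$ is nearly constant. Elsewhere we condition on lines.

*The partition.* On a dyadic cube $R$ of side $v$, let $P_R$ be the polynomial of degree less than $r$ that interpolates $L-\hat q$ at a scaled copy of a fixed unisolvent set. By Taylor's theorem, for unit vectors $e$ and $0\le j<r$,

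$$|\partial_e^j(L-\hat q-P_R)|\le C_0v^{r-j}\quad\text{on }R.$$

Call $R$ *flat* if $\max_R|P_R|\le C_1v^r$, with $C_1$ chosen below. Starting from $Q$, split every flat cube of side greater than $w$ into its $2^d$ children.

The flat cubes of side $v$ lie in $\{|L-\hat q|\le Cv^r\}$, which has volume $O(v^r)$ because $f$ is bounded near $q$. Consequently, $O(v^{r-d})$ cubes of side $v$ are examined, and the partition costs $O(n_0)$ evaluations. The final flat cubes form a stratum $S_0$ of volume at most $Cw^r$.

Now let $R$ be nonflat and $z\in R$. Expanding $P_R$ along the segment from $z$ to a maximizer of $|P_R|$ gives $j<r$ and $e$ with $v^j|\partial_e^jP_R(z)|\ge c\max_R|P_R|$. By equivalence of norms on polynomials, $|\nabla\partial_e^jP_R|\le Cv^{-j-1}\max_R|P_R|$ on $R$. For $C_1$ large, we can therefore divide $R$ into a fixed number of subcubes, each with a pair $(j,e)$ computed from $P_R$, such that

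$$|\partial_e^j(L-\hat q)|\ge2v^{r-j}\quad\text{throughout the subcube.}\tag{8}$$

If $j=0$, then $\psi_0$ and $\psi_1$ vanish on the subcube, because $h\le v^r$, and we discard it. For $r=1$ this disposes of all nonflat cubes. For $r\ge2$, the remaining $M_v\le Cv^{r-d}$ subcubes that come from cubes of side $v$ form a stratum $S_v$.

*Search along a chord.* Let $y$ be the restriction of $L-\hat q$ to a chord of such a subcube in its direction $e$. The van der Corput sublevel estimate states that $|y^{(j)}|\ge A$ on an interval implies $|\{|y|\le x\}|\le C_j(x/A)^{1/j}$ (see Carbery et al. 1999). By (8),

$$|\{|y|\le x\}|\le Cv(x/v^r)^{1/j}.\tag{9}$$

By Rolle's theorem, this set has at most $2j+1$ components.

Start with the whole chord. On an interval of length $\sigma$, interpolate $y$ at $r$ equally spaced points by a polynomial $P$, with error at most $C_2\sigma^r$, and consider the subset on which $|P|\le h+C_2\sigma^r$. If $\sigma^r\le h$, keep this subset and stop. Otherwise, discard the interval if the subset is empty, and bisect it if not.

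A bisected interval meets $\{|y|\le C\sigma^r\}$. By (9) and $j<r$, this set has length $O(\sigma)$, and it has boundedly many components. So only boundedly many intervals are bisected at each level, and the search costs $O(\log(1/w))$ evaluations. The union $\mathcal E$ of the kept sets satisfies

$$\{|y|\le h\}\subset\mathcal E\subset\{|y|\le Ch\},\qquad|\mathcal E|\le Cv(h/v^r)^{1/(r-1)}.$$

*Sampling.* For a nonempty stratum $S_v$, pick one of its subcubes uniformly. Pick a chord uniformly over the projection of that subcube on $e^\perp$, whose area is $A\le Cv^{d-1}$. Compute $\mathcal E$, draw $Z$ uniformly from it, and return $M_vA|\mathcal E|\,\psi_l(Z)$, or 0 if $|\mathcal E|=0$. This estimate has mean $\int_{S_v}\psi_l$. Its second moment is at most $\sup(M_vA|\mathcal E|)\int_{S_v}\psi_l^2$, and

$$M_vA|\mathcal E|\le Cv^r(h/v^r)^{1/(r-1)}\le Ch^{1/(r-1)}\le Cw^r.$$

The last inequality is the only place where $d\ge(2s+1)r(r-1)$ is needed. For $S_0$, return $|S_0|\psi_l(Z)$ with $Z$ uniform on $S_0$. Its second moment is at most $Cw^r\int_{S_0}\psi_l^2$.

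Average $n_0$ independent estimates in each stratum and add the averages. The total variance is at most $Cw^rn_0^{-1}\int\psi_l^2$, which is (7). There are $O(\log(1/w))$ strata, so the total cost is $O(n_0\log^2(1/w))$. Taking $n_0$ of order $n/\log^2n$ gives $h^s=O((n/\log^2n)^{-\kappa})$, which proves part (b). □
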